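\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,tabularx}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Additive Latency Bounds for Broadcast Scheduling in Single-Radio Multi-Channel Networks of Arbitrary Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the latency of centralized broadcast schedules in Single-Radio Multi-Channel (SR-MC) networks of known, arbitrary topology. Let $n$ be the number of nodes, $k$ the number of channels, and $l$ the largest distance from the source. The earlier guarantee of $(k+23)l$ slots requires a unit disk graph and fixed reception channels. We show that $k$ need not multiply $l$ in any network, even if the receivers follow arbitrary hopping sequences known in advance. For symmetric links we achieve latency $l+O(k\log n+\log^2 n)$, and $l+O(k\log n/\log(2k)+\log^2 n)$ when the channels are fixed. Both additive terms are optimal in the worst case for $k\le\sqrt n$ and $2\le l\le n/2$. For asymmetric links we achieve $l+O(\sqrt l\log n+k\log n+\log^2 n)$, and we show that some networks need $l+\Omega(\sqrt l)$ slots. With one channel, these results give $l+O(\log^2 n)$ for undirected radio networks and $O(l+\log^2 n)$ for directed ones. As an application, we obtain approximation ratio $O(\log^2 n)$ for every $k$, on all networks with symmetric links and fixed channels. All algorithms are deterministic and run in polynomial time.
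\end{abstract}

\section{Introduction}
In a Single-Radio Multi-Channel (SR-MC) network, each node has one radio and several orthogonal channels are available. Spreading the receivers over these channels lets nearby links operate at the same time. The reception channel of a node may be fixed, or it may change from slot to slot according to a hopping sequence.

This design complicates broadcast. A transmission is heard only by the neighbors tuned to its channel, so a relay may need $k$ slots to inform all its neighbors. You, Yuan, Tang and Chen \cite{You} studied the resulting minimum latency broadcast scheduling (MLBS) problem. For unit disk graphs (UDGs) with fixed channels they obtained latency $(k+23)l$, where $l$ is the depth of a shortest-path tree. In their simulations, however, the latency stayed close to the trivial lower bound $l$. They left dynamic channel assignment for future work.

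The gap between $kl$ and $l$ raises the question of whether a broadcast has to pay for the channels at every hop. It is also unclear what remains true when obstacles destroy the disk geometry, or when unequal powers make links asymmetric. Asymmetric links are an obstacle even for $k=1$. Fast schedules rely on the fact that distant layers do not interfere, whereas in a directed graph one node may disturb all earlier layers.

In this paper, we prove that the cost of the channels is additive in every network, and we determine its worst-case order for symmetric links. Our schedules are built backwards in time. We keep a set of nodes that must be informed, and replace it by a cheaper set that must be informed earlier. All algorithms are centralized, deterministic and polynomial, and they know the topology and the reception channels. We make four contributions.
\begin{itemize}
\item For symmetric links, Wave Transmission Scheduling (WTS) has latency $l+O(k\log n+\log^2 n)$ under arbitrary hopping, and $l+O(k\log n/\log(2k)+\log^2 n)$ under fixed channels. On UDGs with known positions it has latency $l+O(\log(2kl))$, again under arbitrary hopping.
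\item For arbitrary directed graphs and arbitrary hopping, Potential Transmission Scheduling (PTS) has latency $l+O(\sqrt l\log n+k\log n+\log^2 n)$. In particular, every single-channel directed network has a schedule of length $O(l+\log^2 n)$.
\item For symmetric links and fixed channels, Restricted Transmission Scheduling (RTS) has approximation ratio $O(\log^2 n)$, regardless of $k$.
\item For $k\le\sqrt n$ and $2\le l\le n/2$, the two additive terms of WTS for general graphs are optimal in the worst case. For $2\le l\le n^{1/4}$, some directed networks need $l+\Omega(\sqrt{l\log n/\log\log\log n})$ slots even with one channel. So no bound of the form $l+\mathrm{polylog}(n)$ holds for asymmetric links.
\end{itemize}

Section \ref{rw} reviews earlier results and Section \ref{pre} sets up the model. Sections \ref{wts}, \ref{pts} and \ref{rts} present the three algorithms. Section \ref{low} proves the lower bounds, and Section \ref{con} lists what remains open.

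\section{Related Works}\label{rw}
For single-channel UDGs, Gandhi et al.\ \cite{GPM} gave a constant approximation ratio, and Huang et al.\ \cite{Huang} obtained latency $l+O(\log l)$. Approximation algorithms for multi-channel networks were given by Shan et al.\ \cite{Shan} and by You et al.\ \cite{You}, whose model we follow. Our UDG result extends the bound of \cite{Huang} to any number of channels and to hopping.

For single-channel undirected graphs, Chlamtac and Weinstein \cite{CW} gave latency $O(l\log^2 n)$. Alon et al.\ \cite{ABLP} showed that $\Omega(\log^2 n)$ slots may be needed when $l=2$. Gaber and Mansour \cite{GM} proved the additive bound $O(l+\log^5 n)$, which was improved in \cite{EK05}. G\k{a}sieniec, Peleg and Xin \cite{GPX} obtained $l+O(\log^2 n)$ with a randomized algorithm and $l+O(\log^3 n)$ with a deterministic one. The best deterministic constructions we know give $l+O(\log^3 n/\log\log n)$ \cite{CMX} and $O(l+\log^2 n)$ \cite{KP}. For $k=1$, WTS improves on both and matches the randomized bound. For $k$ fixed channels, repeating each slot of these schedules on every channel gives only $O(k(l+\log^2 n))$.

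For general directed graphs, the best earlier bound we know is $O(l\log(n/l)+\log^2 n)$. It follows from the randomized protocol of Czumaj and Rytter \cite{CR}. For planar point sets with unequal ranges, \cite{GKLW} gives a bound in which $l$ is multiplied by a function of the ratio between the ranges. As for approximation on general graphs, the ratio of RTS equals the $O(\log^2 n)$ that \cite{CW} gives for $k=1$, where logarithmic hardness is known \cite{EK04}.

Several of our tools are borrowed. Random thinning is the Decay idea of \cite{BGI}, and a deterministic counterpart appears in \cite{CW}. Pipelining at a distance of three layers and separating fast from slow transmissions are used in \cite{GPX}. Ghaffari et al.\ \cite{GHK} analyze a radio protocol backwards in time, while we use that direction to construct the schedule. RTS adapts the spiders of Klein and Ravi \cite{KR} and Ravi's use of trees with small depth and degree \cite{Ravi}.

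\section{Preliminaries}\label{pre}
\subsection{Network Model and Assumptions}
The network is a directed graph $G=(V,E)$ with $n\ge2$ nodes, where $(u,v)\in E$ means that $v$ is in the range of $u$. The links are \emph{symmetric} if every arc has its reverse in $E$. There are $k\le n$ channels, and time is slotted.

In slot $t$, the reception channel of $v$ is $A_t(v)$. The assignment is \emph{fixed} if $A_t=A$ for all $t$. In general the values $A_t(v)$ are arbitrary, and the scheduler can look them up in advance. An informed node may transmit on one channel of its choice in each slot.

A set of transmissions \emph{reaches} $v$ in slot $t$ if exactly one in-neighbor of $v$ transmits on $A_t(v)$. An uninformed node becomes informed exactly when it is reached. A transmitting node cannot listen, but it is informed already. Hence every node reached in a slot is informed at the end of that slot. A collision at a node has no effect beyond preventing reception there.

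\subsection{Problem Statement}
Initially only the source $s$ is informed, and $G$ contains a path from $s$ to every node. A schedule specifies the transmissions of slots $1,\dots,T$, all made by informed nodes, so that every node is informed after slot $T$. Its latency is $T$, and $T^*$ denotes the minimum latency.

Let $L_i$ be the set of nodes at distance $i$ from $s$, and let $L_l$ be the last nonempty layer. Clearly $l\le T^*\le n-1$. We fix a shortest-path tree and write $p(v)$ for the parent of $v$. Table \ref{term} collects the notation. The symbol $\log$ denotes the binary logarithm.

\begin{table}
\caption{Terminology}\label{term}
\begin{tabularx}{\columnwidth}{c|X}
\hline
Symbol & Definition\\
\hline
$n$, $k$ & numbers of nodes and channels\\
$A_t(v)$ & reception channel of $v$ in slot $t$\\
$L_i$ & nodes at distance $i$ from $s$\\
$l$ & depth, the largest distance from $s$\\
$p(v)$ & parent of $v$ in the shortest-path tree\\
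$T^*$ & minimum broadcast latency\\
$J$ & $\lceil\log n\rceil+1$\\
$w(S)$ & total weight of the nodes in $S$\\
\hline
\end{tabularx}
\end{table}

\subsection{Graph-Theoretic Definitions and Results}
A set $P$ \emph{covers} $Z$ if every node of $Z$ has an in-neighbor in $P$. If $P$ is an inclusion-minimal cover, then each $u\in P$ has a \emph{private} node in $Z$, whose only in-neighbor in $P$ is $u$. In particular, $|P|\le|Z|$.

\begin{lemma}\label{thin}
Fix a slot $t$ and a set $F$ of nodes.

(a) Suppose each node of $F$ has a prescribed channel. To \emph{thin} $F$, draw $j$ uniformly from $\{1,\dots,J\}$ and let each node of $F$ transmit independently with probability $2^{-j}$. Then each node transmits with probability at most $1/J$. If $v$ has an in-neighbor in $F$ with prescribed channel $A_t(v)$, then $v$ is reached with probability at least $1/(8J)$.

(b) Suppose each node of $Y$ has at least $d\ge1$ in-neighbors in $F$. In polynomial time we can choose transmissions by nodes of $F$ that reach at least $|Y|/(16(k/d+J))$ nodes of $Y$.
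\end{lemma}
\begin{IEEEproof}
Among $a$ independent events of probability $\alpha$ with $a\alpha\le1/2$, exactly one occurs with probability $a\alpha(1-\alpha)^{a-1}\ge a\alpha/2$.

For (a), let $v$ have $a$ in-neighbors in $F$ with the right channel. The value $j=\lceil\log a\rceil+1$ gives $1/4<a2^{-j}\le1/2$, so $v$ is reached with probability at least $1/(8J)$. The bound on transmitting follows from $\sum_j2^{-j}<1$.

For (b), take $j=1$ with probability $1/2$, and otherwise draw $j$ as in (a). Each node of $F$ transmits with probability $2^{-j}$ on a uniformly random channel. Let $v\in Y$ have $a$ in-neighbors in $F$. If $a\le k$, the choice $j=1$ shows that $v$ is reached with probability at least $d/(8k)$. If $a>k$, the choice $j=\lceil\log(a/k)\rceil+1$ gives probability at least $1/(16J)$. So the claimed bound holds in expectation.

Given $j$ and the decisions of some nodes, the probability that exactly one in-neighbor transmits on $A_t(v)$ is computable in polynomial time. The method of conditional expectations therefore finds an outcome at least as good as the expectation.
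\end{IEEEproof}

The same method derandomizes (a) for any objective that is linear in the events ``$u$ transmits'' and ``$v$ is reached''. We also need a standard fact about directed graphs, in which $N^+$ and $N^-$ denote out- and in-neighborhoods.

\begin{lemma}\label{ind}
In a loopless directed graph on a set $R$ with positive weights $w$, we can find in polynomial time an independent set $I$ with $w(N^+(I))\ge w(R\setminus I)/2$.
\end{lemma}
\begin{IEEEproof}
Since $\sum_xw(x)\big(w(N^+(x))-w(N^-(x))\big)=0$, some $x$ has $w(N^+(x))\ge w(N^-(x))$. Put $x$ in $I$, delete $x$ and both its neighborhoods, and repeat in the remaining graph. At each step, at least half of the deleted weight outside $I$ lies in $N^+(I)$.
\end{IEEEproof}

\section{Wave Transmission Scheduling}\label{wts}
Throughout this section the links are symmetric.

\subsection{Algorithm Description}
The schedule consists of $W$ \emph{waves}, each with $l$ steps. Step $i$ of wave $j$ takes place in slot $i+3(j-1)$, and its transmitters lie in $L_{i-1}\cup L_i$. The step \emph{serves} the nodes of $L_i$ that its own transmissions reach. A wave \emph{leads from $X'$ to $X$} if
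\begin{enumerate}
\item each transmitter of step $i$ lies in $X'\cup\{s\}$ or is served by step $i-1$ of the same wave, and
\item each node of $X\setminus X'$ is served by the wave.
\end{enumerate}

WTS fixes $W$ in advance and designs the waves in the order $W,W-1,\dots$. The slot of a step, and hence all its reception channels, are thus known when the step is designed. WTS keeps a \emph{demand set} $X$, which the earlier waves will have to inform. Once $X$ is empty, the remaining waves are silent.

Each \emph{stage} of Algorithm \ref{algw} designs one \emph{fast} wave and then some \emph{slow} waves. In step $i$ of the fast wave, a minimal cover $P_i$ serves one private node per transmitter. The other demands $Y_i$ are postponed, together with a set $H_i\subseteq P_i$ of \emph{helpers} that covers them. Since the helpers will be informed by earlier waves, the fast wave need not deliver the message to them. This saving exactly pays for adding them to the demand set.

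\begin{algorithm}[tbp]
\caption{Wave Transmission Scheduling}\label{algw}
\KwIn{$G$, $s$, $(A_t)$, $W$, initial demand set $X\subseteq V\setminus\{s\}$}
\KwOut{waves $W,W-1,\dots,1$}
\While{$X\ne\emptyset$}{
 start a fast wave, with $P_{l+1}=H_{l+1}=\emptyset$\;
 \For{$i\leftarrow l$ down to $1$}{
  $Z_i\leftarrow(X\cap L_i)\cup(P_{i+1}\setminus H_{i+1})$\;
  $P_i\leftarrow$ minimal cover of $Z_i$ within $L_{i-1}$\;
  in step $i$, each $u\in P_i$ transmits on the current channel of a private node $z(u)\in Z_i$\;
  $Y_i\leftarrow Z_i\setminus\{z(u):u\in P_i\}$\;
  $H_i\leftarrow$ minimal cover of $Y_i$ within $P_i$\;
 }
 $Y\leftarrow\bigcup_iY_i$; $H\leftarrow\bigcup_iH_i$\;
 design slow waves by Rule A, B or C, leaving $Y'\subseteq Y$\;
 $X\leftarrow(H\cup Y')\setminus\{s\}$\;
}
\end{algorithm}

A slow wave removes nodes that it serves from $Y$. The simplest kind is a \emph{private wave}, in which each node of $H_i$ serves a private node of $Y_i$. It removes $|H|$ nodes. We use one of three rules.

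\emph{Rule A (any assignment).} Use one slow wave. Its step $i$ is given by Lemma \ref{thin}(b) for $H_i$, $Y_i$ and $d=1$.

\emph{Rule B (fixed assignment, $k\ge16$).} Put $q=\sqrt k$. If $|Y|\le q|H|$, use one private wave. Otherwise call $y\in Y_i$ \emph{light} if it has at most $q$ neighbors in $H_i$, and \emph{heavy} if it has more. For the light nodes use $k$ waves, in the $a$-th of which helper $u$ transmits on channel $a+r(u)$ modulo $k$. The shifts $r(u)$ are chosen in the proof of Theorem \ref{sym}. For the heavy nodes use $\lceil16(q+J)\ln k\rceil$ waves, each applying Lemma \ref{thin}(b) with $d=q$ to the heavy nodes that remain.

\emph{Rule C (UDG with known positions).} Divide the plane into half-open square cells of side $1/2$. Each cell is a clique, and the neighbors of a node lie in at most 25 cells. Color the cells by their two indices modulo 3. This uses nine colors, and no link joins distinct cells of the same color.

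If $|Y|\le50|H|$, use one private wave. Otherwise call each nonempty intersection of a set $Y_i$ with a cell a \emph{group}. In a group of size $g$, mark $\lfloor g/2\rfloor$ nodes. Choose the color with the most marked nodes and use one wave. In step $i$, each group of that color in $Y_i$ assigns one unmarked node to transmit on each current channel of its marked nodes. Only the marked nodes of these groups are removed from $Y$.

\subsection{Performance Analysis}
We first check that the waves can be pipelined.

\begin{lemma}\label{pipe}
Suppose $X_0=\emptyset$ and wave $j$ leads from $X_{j-1}$ to $X_j$ for $1\le j\le W$. Then only informed nodes transmit, and $X_W$ is informed within $l+3W$ slots.
\end{lemma}
\begin{IEEEproof}
The steps in one slot have indices that differ by multiples of three, so their transmitter sets are disjoint. If one of them has index $i$, the transmitters of the others lie in layers at most $i-3$ or at least $i+2$. By symmetry they have no neighbor in $L_i$. Every served node is therefore reached in the combined schedule.

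Now use induction on the slot. A transmitter of step $i$ of wave $j$ is $s$, or was served in the preceding slot, or lies in $X_{j-1}$. In the last case it was served by an earlier wave in a step of index at most $i$, and thus in an earlier slot. So it is informed. Finally, every node of $X_W$ is served by some wave.
\end{IEEEproof}

The key property is that a fast wave does not enlarge the demand set, although it supplies a helper for every postponed node.

\begin{lemma}\label{fast}
The fast wave leads from $(H\cup Y)\setminus\{s\}$ to $X$. Moreover, $|H|\le|Y|$ and $|H|+|Y|\le|X|$.
\end{lemma}
\begin{IEEEproof}
Each node of $Z_i$ is served in step $i$ or lies in $Y_i$. For $i\ge2$, each node of $P_i$ lies in $H_i$ or in $Z_{i-1}$, and $P_1\subseteq\{s\}$. This proves the first claim. Minimality gives $|H_i|\le|Y_i|$. Also,
\[
|P_i|+|Y_i|=|Z_i|\le|X\cap L_i|+|P_{i+1}|-|H_{i+1}|.
\]
Summing over $i$ yields $|P_1|+|Y|\le|X|-|H|+|H_1|$. Since $H_1\subseteq P_1$, the last claim follows.
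\end{IEEEproof}

Under all three rules, the transmitters of a slow wave other than $s$ stay in the demand set, and the nodes removed from it are served. So Lemma \ref{pipe} applies as soon as $W$ waves suffice to empty $X$. It remains to count waves.

\begin{theorem}\label{sym}
In any network with symmetric links, WTS computes in deterministic polynomial time a schedule of latency
\[
l+O(k\log n+\log^2n).
\]
If the assignment is fixed, it achieves
\[
l+O\Big(\frac{k\log n}{\log(2k)}+\log^2n\Big).
\]
\end{theorem}
\begin{IEEEproof}
Start with $X=V\setminus\{s\}$, and put $\Lambda=16(k+J)$. By Lemmas \ref{thin} and \ref{fast}, a stage with Rule A leaves at most
\[
|H|+\Big(1-\frac1\Lambda\Big)|Y|\le\Big(1-\frac1{2\Lambda}\Big)|X|
\]
demands. Hence $W=2\lceil2\Lambda\ln n\rceil$ suffices. This proves the first bound, and also the second for $k<16$.

For a fixed assignment with $k\ge16$, use Rule B. If $|Y|\le q|H|$, the stage has two waves and leaves at most $|Y|\le(1-\frac1{q+1})|X|$ demands.

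Suppose $|Y|>q|H|$. For each light $y\in Y_i$ fix a neighbor $u(y)\in H_i$. The $k$ shifted waves serve $y$ unless another neighbor $u'\in H_i$ has $r(u')=r(u(y))$. For independent uniform shifts, the expected number of such pairs $(y,u')$ is at most $q/k=1/q$ times the number of light nodes. Conditional expectations give shifts that do at least as well. Of the heavy nodes, Lemma \ref{thin}(b) leaves at most a fraction $e^{-\ln k}\le1/q$. The stage therefore leaves at most
\[
|H|+|Y|/q\le2|X|/q\le k^{-1/4}|X|
\]
demands, and it has $O(k+J\log k)$ waves.

In both cases, a stage with $b$ waves multiplies $|X|$ by at most $\exp(-\Omega(b/(k/\log k+J)))$. All stages before the last thus use $O((k/\log k+J)\log n)$ waves in total. Since $k\le n$, the last stage also fits within this bound.
\end{IEEEproof}

In the geometric setting of \cite{You}, the additive term is logarithmic in $k$.

\begin{theorem}\label{udg}
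In a UDG with known positions and any channel assignment, fixed or hopping, a schedule of latency $l+O(\log(2kl))$ can be computed in deterministic polynomial time.
\end{theorem}
\begin{IEEEproof}
There are $O(l^2)$ nonempty cells. Select $k$ nodes from each, or all its nodes if it has fewer. Once the selected nodes are informed, nine more slots finish the broadcast: one color at a time, each cell with $k$ selected nodes transmits on all $k$ channels. So we run WTS with Rule C from a demand set of size $O(kl^2)$.

If $|Y|\le50|H|$, the private wave removes at least $(|H|+|Y|)/51$ nodes from $Y$. Otherwise there are at most $25|H|<|Y|/2$ groups, so at least $|Y|/4$ nodes are marked. The wave serves all marked nodes of the chosen color, and there are at least $|Y|/36\ge(|H|+|Y|)/72$ of them. By Lemma \ref{fast}, every two waves multiply $|X|$ by at most $71/72$. Hence $W=O(\log(2kl))$ suffices.
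\end{IEEEproof}

\section{Potential Transmission Scheduling}\label{pts}
We now allow an arbitrary directed graph. Lemma \ref{pipe} fails, because a transmitter can disturb every earlier layer. We therefore design one slot at a time, and use the fact that a transmitter that disturbs a node is also able to inform it. If there is little interference, most demands move one hop toward the source. If there is much interference, many demands can be served by the transmitters of others and then disappear.

Let $\kappa\le k$ be an upper bound on the number of distinct reception channels among the out-neighbors of any node in any slot. One may always take $\kappa=k$. The finer parameter is needed in Section \ref{rts}.

\subsection{Algorithm Description}
Put $\eta=1/\max\{4\kappa,\lceil\sqrt l\,\rceil\}$, and give each $v\in L_i$ the weight $w(v)=(1-\eta)^{-i}$. Then $w(p(v))=(1-\eta)w(v)$.

A \emph{state} consists of a set $R\subseteq V\setminus\{s\}$ of \emph{receivers} and a set $U\subseteq V$ of \emph{centers}. The two sets may overlap, and all their nodes must be informed by the earlier slots. A receiver is \emph{attached} if its parent is a center, and \emph{free} otherwise. Writing $R_a$ and $R_f$ for these two classes, we define the potential
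\[
\Phi=w(U)+w(R_f)+\tfrac12w(R_a).
\]

A state is \emph{normal} if every center has a child in $R$ and no two free receivers have the same parent. We normalize a state in two passes.
\begin{enumerate}
\item While some center has no child in $R$, move it from $U$ to $R$, or delete it if it is $s$.
\item Add to $U$ every node with at least two free children in $R$.
\end{enumerate}
Neither operation increases $\Phi$. In the second, the discount on two children pays for the new center. The set $R\cup U\cup\{s\}$ never shrinks, and the result is normal.

In slot $t$, the \emph{senders} of a normal state are the parents of its receivers. Each sender \emph{proposes} at most one channel. The parent of a free receiver $x$ proposes $A_t(x)$. A center proposes the channel of one of its children in $R$, or nothing. A sender $u$ \emph{disturbs} a receiver $y$ if $u\ne p(y)$, $(u,y)\in E$, and $u$ proposes $A_t(y)$. Let $Y$ be the set of disturbed receivers.

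A \emph{move} is a set $F$ of senders, each transmitting on its proposed channel. It changes the state by first deleting the reached nodes from $R$, and then adding $F\setminus(U\cup\{s\})$ to $R$. Its \emph{gain} is the total contribution of the reached receivers to $\Phi$, minus $w(F\setminus U)$. The potential decreases by at least the gain. Algorithm \ref{algp} chooses the best of three moves in each slot.

\begin{algorithm}[tbp]
\caption{Potential Transmission Scheduling}\label{algp}
\KwIn{$G$, $s$, $(A_t)$, $\kappa$}
\KwOut{transmissions of slots $T,\dots,1$}
$T\leftarrow\lceil(1/\eta+1152J)(\ln n+l\eta+l\eta^2)\rceil$\;
$R\leftarrow V\setminus\{s\}$; $U\leftarrow\emptyset$; normalize\;
\For{$t\leftarrow T$ down to $1$}{
 fix the proposals and one move by Lemma \ref{adv}\;
 find two more moves by Lemma \ref{merge}\;
 assign the move of largest gain to slot $t$\;
 update $R$ and normalize\;
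}
\end{algorithm}

\subsection{Performance Analysis}
The first move is useful when the disturbed receivers have little weight.

\begin{lemma}\label{adv}
For any normal state, we can find in polynomial time proposals and a move with gain at least $\eta\Phi-2\eta w(Y)$.
\end{lemma}
\begin{IEEEproof}
Let the centers choose independently. Each center proposes each distinct channel of its children in $R$ with probability $1/\kappa$, and nothing with the remaining probability. The move consists of all centers with a proposal and the parents of all nodes in $R_f\setminus Y$.

Each $x\in R_f\setminus Y$ is reached. After paying for $p(x)$, it contributes $\eta w(x)$ to the gain. Each $y\in R_a\setminus Y$ is reached if $p(y)$ proposes $A_t(y)$, and then contributes $w(y)/2$. Let $\Gamma$ be the sum of these contributions, so that the gain is at least $\Gamma$.

The event $y\in Y$ is independent of the proposal of $p(y)$. Therefore
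\[
\mathbb E[\Gamma]=\eta\,\mathbb E[w(R_f\setminus Y)]+\frac1{2\kappa}\mathbb E[w(R_a\setminus Y)].
\]
Normality gives $w(U)\le w(R_a)$. Since $1/(2\kappa)\ge2\eta$,
\[
\mathbb E[\Gamma+2\eta w(Y)]\ge\eta\big(w(R_f)+2w(R_a)\big)\ge\eta\Phi.
\]
Conditional on some of the proposals, each probability involved is a product over the centers or the complement of such a product. So conditional expectations yield proposals with $\Gamma+2\eta w(Y)\ge\eta\Phi$.
\end{IEEEproof}

The other two moves turn interference into gain. Thinning all senders is not enough, because a sender that fails to reach its own child adds a demand.

\begin{lemma}\label{merge}
For any normal state and any proposals, we can find in polynomial time two moves, one of which has gain at least $w(Y)/(576J)$.
\end{lemma}
\begin{IEEEproof}
Form a directed graph on $R$ with an arc from $x$ to $y$ whenever $x$ is free and $p(x)$ disturbs $y$. It has no loops. Take $I$ from Lemma \ref{ind}, and put $b=w(R\setminus I)$.

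For the first move, thin the set $\{p(x):x\in I\cap R_f\}$. Because $I$ is independent, each $p(x)$ that transmits reaches $x$, and this pays for $p(x)$. The set $N^+(I)$ is disjoint from $I$. By Lemma \ref{thin}(a), each of its nodes is reached with probability at least $1/(8J)$, and then contributes at least half its weight. The expected gain is thus at least $b/(32J)$.

For the second move, thin the set consisting of all centers with a proposal and all $p(x)$ with $x\in R_f\setminus I$. By independence of $I$, each node of $Y\cap I$ is disturbed by a member of this set. The expected cost of the transmitters is at most $b/J$. So the expected gain is at least
\[
\frac{w(Y)-b}{16J}-\frac bJ=\frac{w(Y)-17b}{16J}.
\]
Use the first move if $b\ge w(Y)/18$, and the second otherwise. Both are derandomized as noted after Lemma \ref{thin}.
\end{IEEEproof}

Together, the two lemmas give the latency bound.

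\begin{theorem}\label{dir}
For any directed network and any channel assignment, fixed or hopping, PTS computes in deterministic polynomial time a schedule of latency
\[
l+O(\sqrt l\log n+\kappa\log n+\log^2n).
\]
In particular, the latency is $O(l+k\log n+\log^2n)$.
\end{theorem}
\begin{IEEEproof}
Let $g$ be the gain of the move chosen for a slot. By Lemmas \ref{adv} and \ref{merge},
\[
\eta\Phi\le g+2\eta w(Y)\le(1+1152\eta J)g.
\]
Each slot therefore multiplies $\Phi$ by at most $\exp(-1/(1/\eta+1152J))$. Since $\eta\le1/4$, initially
\[
\Phi<n(1-\eta)^{-l}\le\exp(\ln n+l\eta+l\eta^2).
\]
So $\Phi<1$ once all $T$ slots are designed. A nonempty state contains a center or a free receiver, and has $\Phi\ge1$. Hence the final state is empty.

Now read the slots forwards. Suppose that $s$ and all nodes of the state obtained by designing slot $t$ are informed before slot $t$. Then all transmitters of that slot are informed, and all receivers deleted by its move are reached. Thus, after slot $t$, all nodes of the state from which it was designed are informed. The supposition holds for $t=1$, so by induction all of $V$ is informed after slot $T$.

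Finally, $T=l+O(l\eta J+\eta^{-1}\log n+J\log n)$. The stated bound follows from $\eta\le1/\sqrt l$ and $1/\eta\le4\kappa+\sqrt l+1$. The last claim uses $\sqrt l\log n\le l+\log^2n$. All weights are rationals with polynomially many bits, so the running time is polynomial.
\end{IEEEproof}

\section{Restricted Transmission Scheduling}\label{rts}
When $k$ is large, a particular network may allow a latency far below the worst case. In this section the links are symmetric and the assignment $A$ is fixed. We restrict each node $u$ to a short list $C(u)$ of transmission channels. The usable arcs form the graph
\[
G_C=\big(V,\{(u,v)\in E:A(v)\in C(u)\}\big).
\]
This graph is directed even though $G$ is symmetric, so we schedule it with PTS.

\subsection{Algorithm Description}
Let $T$ be a guess for $T^*$. RTS keeps a set of \emph{leaders} from which every node has a directed path leading to it in $G_C$. It also keeps a price $\pi(v)$ for each node, to discourage long lists.

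A \emph{spider} consists of a hub $u$, a channel $c$, and $j\ge2$ \emph{legs}. Each leg is a path of $G$ with at most $T$ edges, possibly none. It starts at $u$ or at a neighbor of $u$ with channel $c$. The legs end at distinct leaders and may intersect. The \emph{cost} of the spider is $\pi(u)$ plus the sum, over its legs, of the total price of each leg. Its \emph{density} is the cost divided by $j$.

A spider of minimum density on a given set of leaders can be found in polynomial time. For each pair $(u,c)$, compute a cheapest leg to each leader by the hop-bounded Bellman--Ford recursion. Then sort these legs and try every prefix of length at least two.

We turn the spider into a \emph{connector}, which is a set of arcs leading from one leader, the \emph{head}, to some others.
\begin{enumerate}
\item If the legs are disjoint, the head is the leader on the first leg. The arcs follow that leg backwards, go to the hub, go to the starts of the other legs, and follow those legs. Loops are omitted.
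\item If two legs intersect, the connector is a simple path between their two leaders within their union, directed from one to the other.
\end{enumerate}
To \emph{install} an arc $(a,b)$ is to add $A(b)$ to $C(a)$. Installing a connector adds at most two channels to each of its nodes. Its head then has a path of at most $2T+2$ arcs to each of its other leaders.

RTS runs Algorithm \ref{algr} for $T=1,\dots,n-1$. It discards any guess for which a required spider does not exist, and returns the shortest schedule found.

\begin{algorithm}[tbp]
\caption{Restricted Transmission Scheduling}\label{algr}
\KwIn{$G$, $s$, $A$, guess $T$}
\KwOut{a broadcast schedule}
make every $v$ a leader, with $\pi(v)=1$ and $C(v)=\emptyset$\;
\While{there are at least two leaders}{
 start a phase: $m\leftarrow$ number of leaders, all available\;
 \While{more than $m/2$ leaders are available}{
  find a minimum-density spider on the available leaders\;
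  install its connector and double $\pi$ on the connector's nodes\;
  make the connector's leaders unavailable, keeping only its head as a leader\;
 }
}
install a shortest path from $s$ to the last leader\;
run PTS on $G_C$ with $\kappa=\max_v|C(v)|$\;
\end{algorithm}

\subsection{Performance Analysis}
An optimal schedule guarantees that a cheap connector always exists.

\begin{lemma}\label{spider}
Let $T=T^*$ and suppose $a\ge2$ leaders are available. Then a spider on them exists. If the resulting connector joins $j$ leaders, its nodes have total price at most $8Tj\,\pi(V)/a$.
\end{lemma}
\begin{IEEEproof}
In an optimal schedule, join each node other than $s$ to the node that first informs it. This gives a tree of depth at most $T$ in which the children of any node use at most $T$ channels. Insert an auxiliary vertex $(u,c)$ between $u$ and its children with channel $c$, whenever there are such children.

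Repeatedly choose a deepest vertex whose remaining subtree contains at least two available leaders, and remove that subtree. Each child subtree of the chosen vertex contains at most one such leader. If the vertex is $(u,c)$, we obtain a spider with hub $u$ and disjoint legs. If it is an original node $u$, we obtain a spider with at most $T+1$ legs, which start at $u$ and are otherwise disjoint.

These spiders contain at least $a-1\ge a/2$ leaders. A node is charged at most $T$ times as the hub of its auxiliary vertices, and at most $T+2$ times when it is removed. The total cost is thus at most $4T\pi(V)$. So the minimum density $\mu$ is at most $8T\pi(V)/a$.

If the chosen spider has disjoint legs, or only two legs, the price of its connector is at most its cost $j\mu$. Otherwise it has at least three legs, and each has price at most $\mu$, since deleting a more expensive leg would lower the density. The connector then joins two leaders at price at most $2\mu$.
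\end{IEEEproof}

\begin{theorem}\label{apx}
For symmetric links and a fixed assignment with any number of channels, RTS is a deterministic polynomial-time algorithm with approximation ratio $O(\log^2n)$.
\end{theorem}
\begin{IEEEproof}
PTS lets $u$ transmit only on channels of its children in $G_C$, and these belong to $C(u)$. Every neighbor of $u$ in $G$ that listens on such a channel is an out-neighbor in $G_C$. The schedule therefore has the same effect in both graphs. There are fewer than $n$ connectors per guess, so prices have at most $n$ bits and the running time is polynomial.

Consider the guess $T=T^*$. A phase makes at least $m/2$ leaders unavailable and removes at least half of those. Hence there are $O(\log n)$ phases. Each phase increases the largest distance from the leader set by at most $2T+2$. The final path has at most $l\le T$ arcs. So $G_C$ has depth $O(T\log n)$ from $s$.

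By Lemma \ref{spider}, a connector joining $j$ leaders multiplies $\pi(V)$ by at most $1+16Tj/m$. In one phase the values of $j$ sum to at most $m$, so the phase multiplies $\pi(V)$ by at most $e^{16T}$. At the end, $\log\pi(V)=O(T\log n)$. A node $v$ lies in exactly $\log\pi(v)$ connectors, and therefore $\kappa=O(T\log n)$. Theorem \ref{dir} now gives latency $O(T\log^2n)$.
\end{IEEEproof}

\section{Performance Limits}\label{low}
We now compare WTS and PTS with the best possible worst-case guarantees. Two published results are used.
\begin{itemize}
\item For all large $N$, there is a symmetric single-channel network of depth two with at most $N$ nodes in which every schedule needs $\Omega(\log^2N)$ slots \cite{ABLP}.
\item There is a constant $K$ such that, for $\sigma\ge2$, any family of more than $(K\log\sigma)^\sigma$ distinct sets of size $\sigma$ contains a \emph{sunflower} of three sets, meaning that no element lies in exactly two of them. This is the bound of \cite{BCW}, which refines \cite{ALWZ}.
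\end{itemize}

\begin{theorem}\label{lower}
Let $n$ be sufficiently large, $k\le\sqrt n$ and $2\le l\le n/2$. For each statement below, there is a network with at most $n$ nodes, $k$ channels and depth $l$ that satisfies it.

(a) The links are symmetric, the assignment is fixed, and $T^*\ge l+\Omega(k\log n/\log(2k)+\log^2n)$.

(b) The links are symmetric, hopping is allowed, and $T^*\ge l+\Omega(k\log n+\log^2n)$.

(c) Provided that $l\le n^{1/4}$: the graph is directed, all nodes always listen on one channel, and
\[
T^*\ge l+\Omega\Big(\sqrt{l\log n/\log\log\log n}\Big).
\]
\end{theorem}
\begin{IEEEproof}
For a sum of two terms, it suffices to give one network for each. To obtain the term $\log^2n$, take the network of \cite{ABLP} with $N=\lfloor n/2\rfloor$, precede its source by a path of $l-2$ edges, and put all nodes on channel 1.

\emph{Part (a).} Take a path of $l-2$ edges from $s$, and join its end to $m=\lfloor n^{1/5}\rfloor$ relays. For every pair of relays and every channel $c$, add a node on channel $c$ adjacent to just that pair. The other nodes use channel 1. There are at most $n$ nodes.

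In a schedule of latency $l-1+\tau$, the relays can transmit only in the last $\tau$ slots. For each channel $c$, any two relays must use $c$ in different sets of slots, since otherwise their common neighbor on $c$ is never reached.

Choose a relay uniformly at random. Let $B_{t,c}$ indicate that it transmits on $c$ in slot $t$, and let $\alpha_{t,c}=\mathbb E[B_{t,c}]$. For each $c$, the sequence $(B_{t,c})_t$ determines the relay. The entropy of $B_{t,c}$ is at most $\alpha_{t,c}\log(e/\alpha_{t,c})$. By subadditivity of entropy,
\[
k\log m\le\sum_t\sum_c\alpha_{t,c}\log\frac e{\alpha_{t,c}}\le\tau\log(ek).
\]
The last inequality holds because $\sum_c\alpha_{t,c}\le1$ and $\alpha\log(e/\alpha)$ is concave and increasing on $[0,1]$. This proves (a).

\emph{Part (b).} We may assume $k\ge2$. Take a path of $l-1$ edges from $s$ and attach $N=\lfloor n/2\rfloor$ leaves to its end $u$. Let all reception channels of the leaves be independent and uniform. Put $\tau=\lfloor(k\ln n)/8\rfloor$.

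Fix the channels used by $u$ in slots $l,\dots,l+\tau-1$. Silence cannot help, and $u$ cannot transmit earlier. Each leaf is missed, independently, with probability $(1-1/k)^\tau\ge e^{-2\tau/k}\ge n^{-1/4}$. The probability that some choice of channels reaches every leaf is at most
\[
k^\tau\exp(-Nn^{-1/4})<1,
\]
because $\tau\ln k=O(\sqrt n\log^2n)$. So some assignment forces $T^*\ge l+\tau$.

\emph{Part (c).} If $l<\log^2n$, the term $\log^2n$ already suffices. Assume $l\ge\log^2n$. Choose an integer $\sigma=\Theta(\log n/\log\log\log n)$ with $(K\log\sigma)^\sigma\le n^{1/100}$. Put
\[
\delta=\lfloor\sqrt{l\sigma}/3\rfloor,\quad M=\lfloor n^{1/7}\rfloor,\quad b=\Big\lfloor\frac l{\delta+1}\Big\rfloor-1.
\]
For large $n$ we have $\delta\ge1$, $b\ge l/(4\delta)$ and $(\delta+1)n^{1/100}\le M/2$.

Take $M$ directed \emph{main paths} $s\to u_{a,1}\to\dots\to u_{a,l}$, disjoint except for $s$. For $1\le r\le b$, let $i_r=r(\delta+1)$, and call the nodes $u_{a,i}$ with $i_r\le i\le i_r+\delta$ the \emph{$r$-th segment} of path $a$. For each $r$ and each triple of main paths, add a node $y$ with arcs from all nodes of their three $r$-th segments. It lies in layer $i_r+1$. Attach to $y$ a directed tail of $l-i_r-1$ new nodes. The network has depth $l$ and $O(l^2M^3)=o(n)$ nodes.

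Suppose that some schedule has latency at most $l+\delta$. The informed nodes of a main path form a prefix, which grows by at most one node per slot. So each main path fails to advance in at most $\delta$ of the first $l$ slots.

Fix $r$. Let $\theta_a$ be the slot in which $u_{a,i_r}$ is informed, so that $i_r\le\theta_a\le i_r+\delta$. Because of its tail, each node $y$ added for this $r$ is informed within the window
\[
I_r=\{i_r+1,\dots,i_r+\delta+1\}.
\]
Let $S_a$ be the set of slots $t\in I_r$ with $t>\theta_a$ in which no node of the $r$-th segment of path $a$ transmits. Just before such a slot, the last informed node of the path has index between $i_r$ and $t-1$, so it lies in that segment. Thus path $a$ does not advance in any slot of $S_a$.

Consider three main paths with the same value of $\theta_a$, and the slot in which their node $y$ is informed. This slot is later than $\theta_a$, and exactly one node of the three segments transmits in it. It therefore lies in exactly two of the three sets $S_a$. So these sets do not form a sunflower.

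Pad each set with $|S_a|<\sigma$ to size $\sigma$ using new elements private to it. The padded sets are distinct, and padding creates no sunflower. Hence at most $n^{1/100}$ paths with a given value of $\theta_a$ have $|S_a|<\sigma$. There are at most $\delta+1$ such values, so at least $M/2$ paths have $|S_a|\ge\sigma$.

The windows $I_1,\dots,I_b$ are disjoint and lie within the first $l$ slots. Counting failures to advance gives $M\delta\ge b\sigma M/2$. Thus $\delta^2\ge l\sigma/8$, contradicting the choice of $\delta$. We conclude that $T^*>l+\delta$.
\end{IEEEproof}

\section{Conclusion}\label{con}
We have shown that, in SR-MC networks with known topology and known reception channels, the number of channels affects the broadcast latency only additively. For $k\le\sqrt n$ and $2\le l\le n/2$, the worst-case latency with symmetric links is $l+\Theta(k\log n+\log^2n)$ under hopping and $l+\Theta(k\log n/\log(2k)+\log^2n)$ under fixed channels. In the same range, it is $\Theta(l+k\log n+\log^2n)$ with asymmetric links and hopping. The directed result also yields ratio $O(\log^2n)$ for symmetric networks with fixed channels.

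Two gaps remain for asymmetric links. Our upper and lower bounds on the coefficient of $\sqrt l$ are $O(\log n)$ and $\Omega(\sqrt{\log n/\log\log\log n})$, and we do not know whether fixed channels save a factor $\log k$ as they do with symmetric links. All three algorithms are centralized, so the distributed problem raised in \cite{You} also remains open.

\begin{thebibliography}{99}
\bibitem{You} L. You, Z. Yuan, B. Tang, and G. Chen, ``Minimum latency broadcast scheduling in single-radio multi-channel wireless ad-hoc networks,'' arXiv:1304.5330, 2013.
\bibitem{GPM} R. Gandhi, S. Parthasarathy, and A. Mishra, ``Minimizing broadcast latency and redundancy in ad hoc networks,'' in \emph{Proc. ACM MobiHoc}, 2003.
\bibitem{Huang} S. C.-H. Huang, P.-J. Wan, X. Jia, H. Du, and W. Shang, ``Minimum-latency broadcast scheduling in wireless ad hoc networks,'' in \emph{Proc. IEEE INFOCOM}, 2007.
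\bibitem{Shan} S. Shan, W. Wang, H. Du, X. Gao, and W. Wu, ``An efficient approximation for minimum latency broadcast in multi-channel multi-hop wireless networks,'' \emph{IEEE Commun. Lett.}, vol. 14, no. 5, 2010.
\bibitem{CW} I. Chlamtac and O. Weinstein, ``The wave expansion approach to broadcasting in multihop radio networks,'' \emph{IEEE Trans. Commun.}, vol. 39, 1991.
\bibitem{ABLP} N. Alon, A. Bar-Noy, N. Linial, and D. Peleg, ``A lower bound for radio broadcast,'' \emph{J. Comput. Syst. Sci.}, vol. 43, pp. 290--298, 1991.
\bibitem{GM} I. Gaber and Y. Mansour, ``Centralized broadcast in multihop radio networks,'' \emph{J. Algorithms}, vol. 46, pp. 1--20, 2003.
\bibitem{EK05} M. Elkin and G. Kortsarz, ``Improved schedule for radio broadcast,'' in \emph{Proc. ACM-SIAM SODA}, 2005.
\bibitem{GPX} L. G\k{a}sieniec, D. Peleg, and Q. Xin, ``Faster communication in known topology radio networks,'' in \emph{Proc. ACM PODC}, 2005, pp. 129--137.
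\bibitem{CMX} F. Cicalese, F. Manne, and Q. Xin, ``Faster deterministic communication in radio networks,'' \emph{Algorithmica}, vol. 54, 2009.
\bibitem{KP} D. R. Kowalski and A. Pelc, ``Optimal deterministic broadcasting in known topology radio networks,'' \emph{Distrib. Comput.}, vol. 19, 2007.
\bibitem{CR} A. Czumaj and W. Rytter, ``Broadcasting algorithms in radio networks with unknown topology,'' in \emph{Proc. IEEE FOCS}, 2003.
\bibitem{GKLW} L. G\k{a}sieniec, D. R. Kowalski, A. Lingas, and M. Wahlen, ``Efficient broadcasting in known geometric radio networks with non-uniform ranges,'' in \emph{Proc. DISC}, 2008.
\bibitem{EK04} M. Elkin and G. Kortsarz, ``Logarithmic inapproximability of the radio broadcast problem,'' \emph{J. Algorithms}, vol. 52, pp. 8--25, 2004.
\bibitem{BGI} R. Bar-Yehuda, O. Goldreich, and A. Itai, ``On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization,'' \emph{J. Comput. Syst. Sci.}, vol. 45, 1992.
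\bibitem{GHK} M. Ghaffari, B. Haeupler, and M. Khabbazian, ``Randomized broadcast in radio networks with collision detection,'' arXiv:1404.0780, 2014.
\bibitem{KR} P. Klein and R. Ravi, ``A nearly best-possible approximation algorithm for node-weighted Steiner trees,'' \emph{J. Algorithms}, vol. 19, 1995.
\bibitem{Ravi} R. Ravi, ``Rapid rumor ramification: Approximating the minimum broadcast time,'' in \emph{Proc. IEEE FOCS}, 1994.
\bibitem{BCW} T. Bell, S. Chueluecha, and L. Warnke, ``Note on sunflowers,'' \emph{Discrete Math.}, vol. 344, 2021.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol. 194, 2021.
\end{thebibliography}

\end{document}
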